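\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{natbib}

\newtheorem*{theorem}{Theorem}

\title{A Short Proof of the $p$-norm Error Bound for Max-Convolution,
  Using Two Standard Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-convolution of two nonnegative vectors of length $k$ can be
estimated by replacing each maximum with a $p$-norm. Pfeuffer and
Serang gave a worst-case error bound for a method of this kind, which
tries $O(\log\log k)$ values of $p$ in order to avoid underflow. Here
we derive the same bound from one elementary inequality and three
one-line comparisons. The proof needs only $p=24$ and $p=8$, so the
runtime falls from $O(k\log k\log\log k)$ to $O(k\log k)$. It also
replaces an invalid step in the original argument: the bound is false
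for the uncorrected $p$-norm, but true for the midpoint of an interval
computed from it. The same interval yields the original bounds for
individual contours and for the affine method.
\end{abstract}

\section{Introduction}

Max-convolution is the basic step in finding the most probable
explanation of a sum of discrete random variables, and in computing
Viterbi paths when the transition matrix is Toeplitz. For nonnegative
vectors $L$ and $R$ of length $k\geq2$, indexed from $0$, it is the
vector
\[
  M[m]=\max_\ell u^{(m)}[\ell],
  \qquad u^{(m)}[\ell]=L[\ell]\,R[m-\ell],
\]
where $\ell$ runs over the $k_m\leq k$ indices for which both factors
exist. Direct evaluation takes order $k^2$ steps.

Fast approximations are of two kinds. The first rounds the inputs to
small integers, following \citet{Zwick2002}, at a cost that grows
polynomially with the reciprocal of the permitted error
\citep{Backurs2017,Mucha2019}. The second, due to
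\citet{Serang2015a}, uses the fact that the power sums
\[
  S_p[m]=\|u^{(m)}\|_p^p=(L^p*R^p)[m]
\]
form a single standard convolution of entrywise powers, which the fast
Fourier transform (FFT) computes in $O(k\log k)$ steps. A large $p$
brings $S_p[m]^{1/p}$ close to $M[m]$, but the FFT loses values below
a threshold $\tau$. Serang already combined two exponents, $4$ and
$32$, with an empirical cutoff and no error bound.

\citet{Pfeuffer2016} supplied the analysis.\footnote{All references to
  that paper are to the arXiv version.} Their piecewise method tries
all powers of two up to about $\log_{1+\tau^{1/4}}k$, with
$\tau=10^{-12}$. Put
\[
  g_n(p)=\tau^{\frac1{2p}}\left(1-n^{-\frac1p}\right),
  \qquad E(n)=\max_{p>0}g_n(p).
\]
Their main result (Sections 3.1.3 and 3.1.4) is that
$O(k\log k\log\log k)$ steps suffice for an absolute error below
$(\max L)(\max R)\,E(k_m)$ at each index $m$.\footnote{They write
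  $E(k_m)$ as the value at the maximizer $p^*_{mode}$. We use this
  defining property; the printed closed form for $p^*_{mode}$ has $k$
  for $k_m$ in one place. Since $E(1)=0$, the bound must be read as
  zero error when $k_m=1$.} The argument bounds the error for each
exponent, differentiates $g_n$ to find its mode, and then chooses the
largest exponent heuristically, with an appeal to unimodality. Later,
\citet{Serang2015b} noted that dividing the norm by $k^{1/p}$ reduces
the worst relative error, and \citet{Brysiewicz2023} bounded the error
of a single norm in terms of the multiplicity of the maximum and the
gap below it. We know of no other derivation of the bound $E(k_m)$.

Here we prove the following statement, in the numerical model of
Pfeuffer and Serang, which is recalled in Section~\ref{sec:model}.

\begin{theorem}
Let $\tau=10^{-12}$. Algorithm~\ref{alg:mid} with the exponents
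$(24,8)$ uses two standard convolutions and $O(k)$ further steps. Its
output $\widehat M$ is exact when $k_m=1$, and at every other index
\[
  \bigl|\widehat M[m]-M[m]\bigr|<(\max L)(\max R)\,E(k_m).
\]
For any other $\tau\in(0,1)$, the same bound holds with a finite list
of exponents that depends only on $\tau$.
\end{theorem}

The proof is short because the mode never has to be found: to show
that an error is below $E(n)$, it is enough to name one $p$ for which
it is below $g_n(p)$. No derivative, unimodality, or exponent growing
with $k$ is needed.

Our estimate differs from the plain $p$-norm returned by Algorithm~2
of Pfeuffer and Serang. Some change is unavoidable, because that
algorithm violates the bound (Section~\ref{sec:compare}). Their affine
method, Algorithm~3, needs no change to achieve $E(k)$
(Section~\ref{sec:affine}).

\section{Methods}

\subsection{Numerical Model}\label{sec:model}

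If $L$ or $R$ is zero, then so is $M$. Otherwise we divide each input
by its largest entry and multiply the output by $(\max L)(\max R)$,
which multiplies every error by the same factor. From now on,
therefore, $\max L=\max R=1$ and $M[m]\leq1$.

An exponent $p$ is \emph{stable} at $m$ if $S_p[m]\geq\tau$. As in
\citet{Pfeuffer2016}, one FFT convolution determines where $p$ is
stable and gives $S_p[m]$ at those indices, with rounding error
neglected. Unstable values are never used. Arithmetic operations and
powers take one step each.

\subsection{Midpoint Method}

Algorithm~\ref{alg:mid} goes through a decreasing list of exponents
while keeping an upper bound $c$ on $M[m]$. Each unstable exponent
lowers $c$, and the first stable one gives an interval that contains
$M[m]$. The stability rule, the enclosure of a maximum by its
$p$-norm, and the idea that underflow limits the size of the answer
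all come from \citet{Pfeuffer2016}. We add the explicit cap $c$, the
choice of exponents, and the standard device of returning the midpoint
of an enclosure.

\begin{algorithm}[ht]
  \caption{{\bf Midpoint max-convolution.} The inputs are nonnegative
    vectors with largest entry $1$ and exponents $p_1>\dots>p_J>0$.
    The output estimates their max-convolution.}
  \label{alg:mid}
  \begin{small}
  \begin{algorithmic}[1]
    \Procedure{midpointMaxConvolve}{$L$, $R$, $(p_1,\dots,p_J)$}
      \State $S_p\gets L^p*R^p$ for $p=p_1,\dots,p_J$ \Comment{FFT}
      \State $\widehat M[m]\gets$ the only entry of $u^{(m)}$,
        wherever $k_m=1$
      \For{each $m$ with $k_m\geq2$}
        \State $c\gets1$
        \For{$p=p_1,\dots,p_J$}
          \If{$S_p[m]\geq\tau$}
            \State $U\gets\min(c,\,S_p[m]^{1/p})$;\quad
              $I\gets[k_m^{-1/p}U,\,U]$;\quad exit the loop over $p$
          \Else
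            \State $c\gets\tau^{1/p}$;\quad $I\gets[0,c]$
          \EndIf
        \EndFor
        \State $\widehat M[m]\gets$ the midpoint of $I$
      \EndFor
      \State \Return $\widehat M$
    \EndProcedure
  \end{algorithmic}
  \end{small}
\end{algorithm}

\section{Results}

Section~\ref{sec:proof} contains the whole proof of the theorem. The
two sections after it relate the argument to the original methods.

\subsection{Error and Runtime of the Midpoint Method}\label{sec:proof}

Fix an index $m$ with $n=k_m\geq2$, and write $M$ and $S_p$ for $M[m]$
and $S_p[m]$.

\subsubsection{Error for One Exponent}

The sum $S_p$ has $n$ nonnegative terms, of which the largest is
$M^p$. Hence
\begin{equation}\label{eq:basic}
  M^p\leq S_p\leq nM^p.
\end{equation}
If $p$ is unstable, then \eqref{eq:basic} gives $M<\tau^{1/p}$, so
$M\leq c$ holds throughout the algorithm. If $p$ is stable, then
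\eqref{eq:basic} and $M\leq c$ give $M\leq U\leq n^{1/p}M$. Thus $I$
always contains $M$, and the error is at most half its width $|I|$,
where
\begin{equation}\label{eq:width}
  |I|\leq
  \begin{cases}
    c\,(1-n^{-1/p}) & \text{if the loop exits at the stable exponent $p$,}\\
    c & \text{if no exponent is stable.}
  \end{cases}
\end{equation}

\subsubsection{Worst-Case Error}

Take $\tau=10^{-12}$ and the exponents $(24,8)$. The successive values
of $c$ are $1$, $10^{-1/2}$ and $10^{-3/2}$. By \eqref{eq:width}, the
error is at most the left side of one of the following lines:
\begin{align}
  &\text{$24$ stable:}
    &\tfrac12\,(1-n^{-1/24})
    &<10^{-1/4}(1-n^{-1/24})=g_n(24),\label{eq:top}\\
  &\text{only $8$ stable:}
    &\tfrac12\,10^{-1/2}(1-n^{-1/8})
    &<10^{-3/4}(1-n^{-1/8})=g_n(8),\label{eq:middle}\\
  &\text{neither:}
    &\tfrac12\,10^{-3/2}
    &<10^{-1/2}(1-n^{-1/12})=g_n(12).\label{eq:bottom}
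\end{align}
Lines \eqref{eq:top} and \eqref{eq:middle} both say that $10<2^4$.
Line \eqref{eq:bottom} says that $1/n<0.95^{12}$, which holds because
$0.95^{12}>0.9^6>\frac12$. Each right side is at most $E(n)$ by
definition. This proves the bound for $\tau=10^{-12}$.

For a general threshold $\tau=10^{-d}$ with $d>0$, continue the
pattern by taking $p_j=2d/(2^j-1)$. The successive values of $c$ are
$c_j=10^{-(2^j-1)/2}$ for $j\geq0$, and
\[
  \tfrac12c_{j-1}<10^{-1/4}c_{j-1}=\tau^{1/(2p_j)}.
\]
An exit at $p_j$ therefore has error below $g_n(p_j)$. End the list at
the first $J\geq1$ with $\frac12c_J<g_2(d)$, which exists because
$c_j\to0$. If no exponent is stable, the error is then below
$g_2(d)\leq g_n(d)$.

\subsubsection{Runtime}

The algorithm performs $J$ convolutions and $O(Jk)$ other steps. The
number $J$ depends only on $\tau$, and equals $2$ when
$\tau=10^{-12}$, so the runtime is $O(k\log k)$. This completes the
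proof of the theorem. \qed

\medskip

The dependence on the threshold also improves. As $d\to\infty$ we have
$g_2(d)=\Theta(1/d)$ and so $J=O(\log\log d)$, whereas the original
list has $\Omega(d)$ exponents.

\subsection{Comparison With the Original Piecewise Method}
\label{sec:compare}

Pfeuffer and Serang also bound the error on each \emph{contour}, the
set of indices that share a largest stable exponent. These finer
bounds are instances of \eqref{eq:width}. Run Algorithm~\ref{alg:mid}
with their list $(P,P/2,\dots,1)$, where $P$ is the least power of two
with $k^{1/P}\leq1+\tau^{1/4}$. The cap is $c=1$ on the top contour
and $c=\tau^{1/(2p)}$ on a contour $p<P$, so
\[
  |I|\leq
  \begin{cases}
    1-n^{-1/P}\leq n^{1/P}-1\leq\tau^{1/4} & \text{on the top contour,}\\
    g_n(p) & \text{on a contour $p<P$,}\\
    \tau & \text{if no exponent is stable.}
  \end{cases}
\]
Every point of $I$ thus meets their bounds, and the midpoint meets
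them with a factor of two to spare. On contour $p$ the endpoints of
$I$ have ratio $n^{1/p}$, which gives their relative error bound
$n^{1/p}-1$ as well. For $\tau=10^{-12}$, all three widths are at most
$E(n)$, since $\tau^{1/4}=10^{-3}<E(n)$ by \eqref{eq:bottom}.

Their Algorithm~2, however, returns $S_p^{1/p}$, which can lie outside
$I$. The last step of their middle-contour estimate (Section 3.1.2)
uses $\|u^{(m)}\|_p<\tau^{1/(2p)}$, while instability of $2p$ gives
this only for the smaller number $\|u^{(m)}\|_{2p}$.

The conclusion itself fails for that algorithm. Let $\tau=10^{-12}$,
$n=2^{16}$, and
\[
  L=R=(\underbrace{\tfrac12,\dots,\tfrac12}_{n},1),\qquad m=n-1.
\]
Then $u^{(m)}$ consists of $n$ copies of $M=\frac14$, and
$S_{16}=2^{-16}>\tau>2^{-48}=S_{32}$. The largest stable power of two
is $16$, so their Algorithm~2 returns $S_{16}^{1/16}=\frac12$, with
error $\frac14$. On the other hand, put $x=\tau^{1/(2p)}$. Since
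$n<10^6$, we have $n^{-1/p}>x$, and so $g_n(p)<x(1-x)\leq\frac14$ for
every $p$. The error therefore exceeds $E(k_m)$, and for the same
reason it exceeds $E(k)$.

\subsection{Error of the Original Affine Method}\label{sec:affine}

Fix a contour $p$ of the original list, with its cap $c$, and put
$x_m=S_p[m]^{1/p}$. Algorithm~3 of Pfeuffer and Serang computes $M$
exactly at indices $a$ and $b$ where $x_m$ is smallest and largest in
the contour. Writing $x_m=\lambda x_a+(1-\lambda)x_b$ with
$\lambda\in[0,1]$, and taking $\lambda=0$ if $x_a=x_b$, it returns
$f_m=\lambda M[a]+(1-\lambda)M[b]$.

By \eqref{eq:basic}, all the points $(x_m,M[m])$ of the contour lie in
the convex set
\[
  \{(x,y):\ k^{-1/p}x\leq y\leq\min(c,x)\},
\]
and hence so do the points $(x_m,f_m)$. Both $M[m]$ and $f_m$
therefore lie in $[k^{-1/p}U,U]$, where $U=\min(c,x_m)$. So the
contour bounds of Section~\ref{sec:compare} hold for the unmodified
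affine method, with $k$ in place of $n$. Where no exponent is stable,
a case that the original pseudocode leaves undefined, let it return
$0$. For $\tau=10^{-12}$, its error is then at most $E(k)$ at every
index.

\section{Discussion}

Two convolutions are enough for the worst-case bound. A longer list of
exponents remains useful for its finer guarantees on entries near $1$
and near $0$, and the affine correction may well be more accurate than
the midpoint on typical data. Any such estimate inherits the bounds of
Section~\ref{sec:compare} once it is moved to the nearest point of the
interval $I$ computed there. Like the original analysis, ours neglects
FFT rounding above $\tau$, so an implementation must choose $\tau$ to
suit its precision and vector length.

\subsection{Matrices and Tensors}

The error analysis uses only the number of terms in $S_p[m]$. It
therefore applies unchanged in any dimension, with $k_m$ counting the
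products that contribute to the multi-index $m$.

\subsection{The Null Space Projection Conjecture}

Pfeuffer and Serang also propose a projection method, whose error
bound is conditional on a conjecture and is not part of the result
above. For a nonnegative vector with maximum $1$ and power sums $s_j$,
let $t$ be the larger root of
\[
  (s_1s_3-s_2^2)\,x^2+(s_2s_3-s_1s_4)\,x+(s_2s_4-s_3^2).
\]
Their bound rests on the conjectured inequality $t>0.7$ for vectors of
every length. This inequality is false. Take one entry $1$ and $N$
entries each of $\alpha=\frac12$ and $\beta=\frac14$. As $N\to\infty$,
we have $s_j/N\to\alpha^j+\beta^j$, so the polynomial divided by $N^2$
tends to $\alpha\beta(\alpha-\beta)^2(x-\alpha)(x-\beta)$, and
$t\to\frac12$.

\begin{thebibliography}{7}

\bibitem[Backurs et~al.(2017)]{Backurs2017}
A.~Backurs, P.~Indyk, and L.~Schmidt.
Better approximations for tree sparsity in nearly-linear time.
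In \emph{Proceedings of SODA}, 2017.

\bibitem[Brysiewicz et~al.(2023)]{Brysiewicz2023}
T.~Brysiewicz, J.~D. Hauenstein, and C.~Hills.
Max-convolution through numerics and tropical geometry.
arXiv:2306.11506, 2023.

\bibitem[Mucha et~al.(2019)]{Mucha2019}
M.~Mucha, K.~W\c{e}grzycki, and M.~W{\l}odarczyk.
A subquadratic approximation scheme for Partition.
In \emph{Proceedings of SODA}, 2019. arXiv:1804.02269.

\bibitem[Pfeuffer and Serang(2016)]{Pfeuffer2016}
J.~Pfeuffer and O.~Serang.
A bounded $p$-norm approximation of max-convolution for sub-quadratic
Bayesian inference on additive factors.
\emph{Journal of Machine Learning Research}, 17(36):1--39, 2016.
arXiv:1505.07519.

\bibitem[Serang(2015a)]{Serang2015a}
O.~Serang.
A fast numerical method for max-convolution and the application to
efficient max-product inference in Bayesian networks.
\emph{Journal of Computational Biology}, 22(8):770--783, 2015.
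arXiv:1501.02627.

\bibitem[Serang(2015b)]{Serang2015b}
O.~Serang.
Fast computation on semirings isomorphic to $(\times,\max)$ on
$\mathbb{R}_+$.
arXiv:1511.05690, 2015.

\bibitem[Zwick(2002)]{Zwick2002}
U.~Zwick.
All pairs shortest paths using bridging sets and rectangular matrix
multiplication.
\emph{Journal of the ACM}, 49(3):289--317, 2002.

\end{thebibliography}

\end{document}
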